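# Long-horizon mean-variance portfolio analysis under model risk: geometric mixtures and exact decay rates

Claude

*Autonomous unpublished manuscript*

A dynamic investor who knows the return distribution can typically meet a return target with a variance that decays exponentially in the horizon. We determine the best decay rate of the worst-case variance when the distribution is a fixed but unknown member of a compact family of equivalent models. It is the least of the rates of ordinary single-measure problems, posed under the unnormalized geometric mixtures of the rival models. We assume bounded returns, a riskless benchmark, the option to discard money, and credit that is unlimited or grows exponentially relative to the target. Proportional transaction costs, a ban on short sales, and i.i.d. or regime-switching returns are allowed.

For a fixed endowment and target, with i.i.d. returns and costs that are small relative to possible one-period losses, we also find the exact rate, and the mixtures drop out. In the frictionless self-financing market with i.i.d. returns we obtain a closed formula. The main tool is a minimax theorem for multiplicative criteria. It also gives the minimax growth rate of finite risk-sensitive Markov decision processes with an unknown positive transition kernel.

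## 1 INTRODUCTION

Suppose that cash and $N$ risky assets are traded over $H$ periods. The vector $\xi_h$ collects the price relatives of the risky assets in period $h$, with cash as numéraire, and $\zeta_h=\xi_h-\mathbf 1$ is the vector of excess returns. An investor in the tradition of Markowitz (1952) seeks a terminal gain of least variance among those with mean at least $\rho$. If the market is frictionless and the returns are i.i.d. with a known law, then the solution of Li and Ng (2000) has variance:

$$\frac{\rho^2}{(1+s^2)^H-1} \tag{1.1}$$

where $s$ is the largest one-period Sharpe ratio. The long-run benefit of rebalancing is thus measured by the decay rate $\log(1+s^2)$.

In practice the law is unknown. Kuhn *et al* (2009), following Gülpınar and Rustem (2007), therefore minimize the largest variance over a set of rival models and impose the return target under each of them. They bound the optimal value by means of scenario trees, whose size grows exponentially with $H$. They also point out the obstacle to a recursive solution. One model governs the whole horizon, so the ambiguity set lacks the rectangularity needed for robust dynamic programming (Iyengar (2005)). Non-rectangular problems are intractable in general (Wiesemann *et al* (2013)). It is therefore natural to ask what remains of (1.1) under model risk.

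Existing solutions concern other forms of uncertainty. Pham *et al* (2022) let the coefficients of a frictionless diffusion vary over time in a convex set, and they reduce the problem to the model with the smallest risk premium. Knispel (2012) treats long-run power utility under time-varying perturbations. Bayesian and smooth-ambiguity investors are studied by Bäuerle and Grether (2017), De Franco *et al* (2019) and Bäuerle and MacKay (2026), and estimated multiperiod policies by Deng *et al* (2026). To our knowledge, the literature gives no exact rate for a fixed unknown model from a general set.

One might expect the answer to be the rate of the least favorable rival model, because finitely many i.i.d. models can be told apart exponentially fast. This is false in general. The variance is itself exponentially small, so misleading samples matter at first order.

The main contribution of this paper is the correct answer. Consider i.i.d. models with one-period densities $p_\theta$ with respect to a measure $\mu$. For a probability measure $\pi$ on the set of models, put:

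$$p_\pi=\exp\int\log p_\theta\,\pi(\mathrm d\theta),\qquad z(\pi)=\int p_\pi\,\mathrm d\mu\le 1$$

and let $P_\pi$ be the i.i.d. model with density $p_\pi/z(\pi)$. We prove that:

$$\text{robust decay rate}=\inf_\pi\big\{\text{decay rate of an investor who knows }P_\pi\;-\;\log z(\pi)\big\} \tag{1.2}$$

The decisive model is thus a geometric mixture, which need not belong to the ambiguity set.

Theorem 4.3 establishes this formula, in a form that also covers regime-switching returns, under proportional transaction costs and with or without short sales. It also characterizes all attainable trade-offs between the decay rates under different models. The theorem requires bounded returns, a compact family of equivalent models, a riskless benchmark and the option to discard money, which is automatic when costs are positive. Credit must be unlimited or grow exponentially relative to the target.

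Theorem 5.3 settles the case of a fixed endowment and target, for i.i.d. returns and small costs. Theorem 6.2 proves (1.2) in the market of Li and Ng, where nothing may be discarded.

Several ingredients are classical. The function $z$ is the Hellinger transform, which governs error rates in hypothesis testing (Chernoff (1952), Torgersen (1991)). Our strategies follow the logic of Blackwell's (1956) approachability theorem and use the exponential potential of online learning (Cesa-Bianchi and Lugosi (2006)). Rantzer (2021) studies a related minimax problem for finitely many linear systems with deterministic disturbances. What is new is the exact duality between a fixed unknown model and its geometric mixtures, and its application to the variance.

Section 2 formulates the portfolio problem. Section 3 proves the duality in an abstract setting, and Section 4 derives the main theorem. Sections 5 and 6 treat fixed endowments and frictionless markets.

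## 2 ROBUST DYNAMIC PORTFOLIO OPTIMIZATION

The price relatives take values in a compact set $\Xi\subset\mathbb R^N_+$. The benchmark holds only cash, and we record positions as deviations from it. After trading at date $h=0,\dots,H$, the investor holds cash $x_h$ and risky positions $w_h$. These are bounded Borel functions of $\xi_1,\dots,\xi_h$. With $\odot$ denoting the componentwise product, the trades are:

$$\Delta_0=(x_0,w_0),\qquad \Delta_h=(x_h-x_{h-1},\;w_h-\xi_h\odot w_{h-1})$$

For a cost rate $c\ge0$, a trade $\Delta$ is *admissible* if:

$$\mathbf 1^\top\Delta+c\,\|\Delta^+\|_1\le 0 \tag{2.1}$$

Admissible trades form a convex cone and never raise the market value of the portfolio. Conversely, a trade with risky part $\Delta w$ is admissible if it lowers the market value by at least $c\|\Delta w\|_1$, because then $\|\Delta^+\|_1\le\|\Delta w\|_1$. In particular, cash can be discarded.

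Fix $\mathcal W=\mathbb R^N_+$ (no short sales) or $\mathcal W=\mathbb R^N$. A *strategy with credit limit* $D\in(0,\infty]$ uses admissible trades and satisfies $w_h\in\mathcal W$, $x_h\ge-D$ and $w_H=0$. Its *gain* is $X=x_H$. We write $\mathcal X_H(D)$ for the set of these gains and abbreviate $\mathcal X_H=\mathcal X_H(\infty)$. Since strategies are bounded, every $X\in\mathcal X_H$ belongs to $\mathcal X_H(D)$ for some finite $D$.

The ambiguity set $\mathcal A=\{P_\theta\}_{\theta\in\Theta}$ is indexed by a compact metric space. Under $P_\theta$, the vector $(\xi_1,\dots,\xi_n)$ has a density $p^n_\theta$ with respect to $\mu^n$, where $\mu$ is a finite measure on $\Xi$. Two conditions are in force for all portfolio results:

(C1) $p_\theta^n(\xi)$ is positive and continuous in $\theta$, and $\max_\theta p^n_\theta$ is integrable;

(C2) there is $C\ge1$ such that $p^{n+m}_\theta(\xi,\xi')\le C\,p^n_\theta(\xi)\,p^m_\theta(\xi')$ for all $\theta,n,m,\xi,\xi'$.

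Every finite family of equivalent i.i.d. models satisfies both, with $C=1$. Condition (C2) also holds for time-homogeneous hidden Markov models in which each regime has initial probability at least $1/C$. Indeed, the conditional law of the next regime is then at most $C$ times the initial law.

We study the problem:

$$\begin{aligned}\underset{X\in\mathcal X_H(D)}{\text{minimize}}\quad&\sup_{\theta\in\Theta}\operatorname{Var}_\theta(X)\\ \text{s.t.}\quad&\mathrm E_\theta(X)\ge1\quad\forall\theta\in\Theta\end{aligned}\tag{$\mathcal P$}$$

Its value is denoted by $V_H(D)$ and is infinite if the problem is infeasible. We say that a sequence $V_H$ *decays at rate* $R\in[0,\infty]$ if $-H^{-1}\log\min\{V_H,1\}\to R$.

By homogeneity, an investor with endowment $D_0$ and target $\rho$ who may not borrow has optimal value $\rho^2V_H(D_0/\rho)$. Varying $D$ therefore traces the efficient frontier. The quantity $V_H(\infty)^{-1/2}$ is the supremum, along this frontier, of the target divided by the worst-case standard deviation.

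For $\mathcal W=\mathbb R^N_+$ and $c>0$, this is the portfolio model of Kuhn *et al* (2009) with an all-cash benchmark and endowment, except that we liquidate the terminal portfolio. Their buying and selling costs correspond to $1+c=(1+c_b)/(1-c_s)$. Their budget equation permits the same trades as (2.1), since slack can be used up by buying and selling one asset simultaneously.

The *shortfall* of a gain $X$ is $Y=(1-X)^+$. It serves as a multiplicative substitute for the variance.

**LEMMA 2.1** *If $X$ is feasible in $\mathcal P$, then $\mathrm E_\theta(Y^2)\le\operatorname{Var}_\theta(X)$ for all $\theta$. Conversely, suppose that $X\in\mathcal X_H(D/2)$ satisfies $\mathrm E_\theta(Y^2)\le1/4$ for all $\theta$. Then $X'=2\min\{X,1\}$ is feasible in $\mathcal P$, and $\operatorname{Var}_\theta(X')\le4\,\mathrm E_\theta(Y^2)$.*

PROOF The first claim follows from $Y\le(\mathrm E_\theta(X)-X)^+$. For the second, discarding the surplus and doubling all positions shows that $X'\in\mathcal X_H(D)$. Moreover, $X'=2(1-Y)$ and $\mathrm E_\theta(Y)\le1/2$. □

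Strategies can be pasted together. Let $X\in\mathcal X_n$ and $X^1,\dots,X^J\in\mathcal X_m$, and let $j:\Xi^n\to\{1,\dots,J\}$ be measurable. Run the first strategy, discard any surplus above 1, and then run strategy number $j(\xi)$ scaled by $Y(\xi)$. The resulting gain $\min\{X,1\}+YX^{j}$ lies in $\mathcal X_{n+m}$ and has shortfall:

$$Y(\xi)\,Y^{j(\xi)}(\xi') \tag{2.2}$$

## 3 GEOMETRIC MIXTURES

We now isolate the structure expressed by (2.2). In this section, $(\Xi,\mu)$ is any finite measure space and $T$ is a compact metric space. The set $\Pi(T)$ of probability measures on $T$ is compact and metrizable in the weak topology.

For each $n\ge1$, let $\mathcal G_n$ be a nonempty set of functions $g:T\times\Xi^n\to[0,\infty)$. One should think of $g(t,\omega)$ as the loss of an $n$-period policy in scenario $\omega$, multiplied by the likelihood of $\omega$ under model $t$. We assume:

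(G1) each $g$ is measurable in $\omega$; for each $\omega$, the function $g(\cdot,\omega)$ is continuous and either everywhere positive or identically zero; and $\bar g=\max_tg(t,\cdot)$ is integrable;

(G2) there is $C\ge1$ such that, for all $g\in\mathcal G_n$, $g^1,\dots,g^J\in\mathcal G_m$ and measurable $j:\Xi^n\to\{1,\dots,J\}$, some $g'\in\mathcal G_{n+m}$ satisfies $g'(t,\omega,\omega')\le C\,g(t,\omega)\,g^{j(\omega)}(t,\omega')$ for all $t,\omega,\omega'$.

For $\pi\in\Pi(T)$, define $g(\pi,\omega)=\exp\int\log g(t,\omega)\,\pi(\mathrm dt)$, with value zero if $g(\cdot,\omega)$ vanishes. We compare the min–max value with the values of the mixed problems:

$$v_n=\inf_{g\in\mathcal G_n}\sup_{t\in T}\int g(t,\cdot)\,\mathrm d\mu^n,\qquad v_n(\pi)=\inf_{g\in\mathcal G_n}\int g(\pi,\cdot)\,\mathrm d\mu^n$$

**LEMMA 3.1** *The limits $\lambda=\lim_nv_n^{1/n}$ and $\lambda(\pi)=\lim_nv_n(\pi)^{1/n}$ exist. They equal $\inf_n(Cv_n)^{1/n}$ and $\inf_n(Cv_n(\pi))^{1/n}$, respectively. The function $\lambda(\cdot)$ attains its maximum, and this maximum is at most $\lambda$.*

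PROOF The inequality in (G2) is preserved by geometric means in $t$. Taking $J=1$ thus shows that $Cv_n$ and $Cv_n(\pi)$ are submultiplicative, and Fekete's lemma gives the limits.

By (G1) and dominated convergence, $\pi\mapsto\int g(\pi,\cdot)\,\mathrm d\mu^n$ is continuous for each $g$. Hence $v_n(\cdot)$ and $\lambda(\cdot)$ are upper semicontinuous, and the maximum is attained. Finally, Jensen's inequality gives $g(\pi,\omega)\le\int g(t,\omega)\,\pi(\mathrm dt)$, so that $v_n(\pi)\le v_n$. □

For the reverse inequality we approximate geometric means by power means. If $(\pi_k)$ is a probability vector and the numbers $\log y_k$ lie in an interval of length $B$, then the lemma of Hoeffding (1963) states that:

$$\Big(\sum_k\pi_ky_k^\eta\Big)^{1/\eta}\le e^{\eta B^2/8}\prod_ky_k^{\pi_k}\qquad\text{for all }\eta>0 \tag{3.1}$$

**LEMMA 3.2** *Let $\alpha>\max_\pi\lambda(\pi)$. There are $L\in\mathbb N$, functions $g^1,\dots,g^J\in\mathcal G_L$, a number $\eta>0$ and nonempty closed sets $T_1,\dots,T_K$ covering $T$ with the following property. Put:*

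$$f^j_k(\omega)=\max_{t\in T_k}g^j(t,\omega),\qquad M^j(\pi,\omega)=\Big(\sum_{k=1}^K\pi_k\,f_k^j(\omega)^\eta\Big)^{1/\eta}$$

*Then $\min_j\int M^j(\pi,\cdot)\,\mathrm d\mu^L\le\alpha^L/C$ for every probability vector $\pi\in\mathbb R^K$.*

PROOF By Lemma 3.1 and its proof, the sets $O_n=\{\pi: Cv_n(\pi)<\alpha^n\}$ are open and cover $\Pi(T)$. Submultiplicativity gives $O_n\subset O_{mn}$. By compactness, $O_L=\Pi(T)$ for some $L$.

The open sets $\{\pi:C\int g(\pi,\cdot)\,\mathrm d\mu^L<\alpha^L\}$ with $g\in\mathcal G_L$ therefore cover $\Pi(T)$. Choose a finite subcover, given by $g^1,\dots,g^J$. By continuity and compactness:

$$\max_{\pi\in\Pi(T)}\min_j\int g^j(\pi,\cdot)\,\mathrm d\mu^L<\alpha^L/C \tag{3.2}$$

Cover $T$ by closed balls $T_1,\dots,T_K$ of radius $\delta$, and identify probability vectors with measures on their centers. Fix $j$ and $\omega$. If $g^j(\cdot,\omega)$ vanishes, then so does $M^j(\cdot,\omega)$. Otherwise, let $B(\omega)$ be the oscillation of $\log g^j(\cdot,\omega)$ on $T$, and let $m(\delta,\omega)$ be its modulus of continuity. From (3.1) and $M^j\le\bar g^j$ we obtain:

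$$M^j(\pi,\omega)-g^j(\pi,\omega)\le\bar g^j(\omega)\min\big\{1,\;e^{m(\delta,\omega)+\eta B(\omega)^2/8}-1\big\}$$

The right-hand side depends neither on $\pi$ nor on the choice of centers. Its integral tends to zero as $\delta,\eta\downarrow0$, by dominated convergence. The claim now follows from the strict inequality (3.2). □

**THEOREM 3.3** *Under (G1) and (G2), we have $\lambda=\max_{\pi\in\Pi(T)}\lambda(\pi)$.*

PROOF Fix $\alpha>\max_\pi\lambda(\pi)$ and take the objects of Lemma 3.2. Divide time into blocks of length $L$ with outcomes $\omega_1,\omega_2,\dots$, and set $F^0_k=1$ for all $k$.

After $i$ blocks, let $\pi^i$ be the probability vector proportional to $((F^i_k)^\eta)_k$, or the uniform vector if all $F_k^i$ vanish. Let $j_i$ be the smallest index that minimizes $\int M^j(\pi^i,\cdot)\,\mathrm d\mu^L$. These integrals are continuous in $\pi^i$, so $j_i$ is a measurable function of $\omega_1,\dots,\omega_i$. Then update:

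$$F^{i+1}_k=F^i_k\,f^{j_i}_k(\omega_{i+1})$$

The potential $\Phi_i=(\sum_k(F^i_k)^\eta)^{1/\eta}$ satisfies $\Phi_0=K^{1/\eta}$ and:

$$\Phi_{i+1}=\Phi_i\,M^{j_i}(\pi^i,\omega_{i+1})$$

Integrating out one block at a time and using Lemma 3.2 gives $\int\Phi_i\,\mathrm d\mu^{iL}\le K^{1/\eta}(\alpha^L/C)^i$. Repeated use of (G2) yields $g\in\mathcal G_{iL}$ such that, for every $k$ and $t\in T_k$:

$$g(t,\omega_1,\dots,\omega_i)\le C^{i-1}\prod_{l=1}^{i}g^{j_{l-1}}(t,\omega_l)\le C^{i-1}F^i_k\le C^{i-1}\Phi_i$$

Hence $v_{iL}\le K^{1/\eta}\alpha^{iL}$ for all $i$, and so $\lambda\le\alpha$. Together with Lemma 3.1, this proves the theorem. □

The theorem allows the likelihood to depend on the decisions. It therefore also applies when the decision maker must experiment in order to learn. We record the consequence for the risk-sensitive criterion of Howard and Matheson (1972).

**COROLLARY 3.4** *Consider a Markov decision process with finite state and action sets and initial state $s_0$. Let the transition probabilities $q_t(s'|s,a)>0$ and the stage costs $k_t(s,a)$ depend continuously on a fixed unknown $t\in T$. Let $v_n$ be the least worst-case expectation of the exponential of the total $n$-stage cost, over history-dependent policies. Then:*

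$$\lim_nv_n^{1/n}=\max_{\pi\in\Pi(T)}\;\lim_nu^\pi_n(s_0)^{1/n}$$

*where $u_0^\pi=1$ and:*

$$u^\pi_{n+1}(s)=\min_a\sum_{s'}\exp\Big(\int\big[k_t(s,a)+\log q_t(s'|s,a)\big]\,\pi(\mathrm dt)\Big)\,u^\pi_n(s')$$

PROOF Let $\mu$ be the counting measure on the states. For a deterministic policy, let $g(t,\cdot)$ be the product of the factors $e^{k_t}q_t$ along the state path. Condition (G1) is clear.

To paste two policies, run the second as though it started in $s_0$. This changes only its first factor, so (G2) holds with $C$ equal to the ratio of the largest factor to the smallest. Backward induction gives $v_n(\pi)=u_n^\pi(s_0)$, and Theorem 3.3 applies.

Randomization does not help. Every deterministic policy has $\pi$-average value at least $v_n(\pi)$, and this bound is preserved when policies are mixed. □

## 4 DECAY OF THE WORST-CASE VARIANCE

We return to problem $\mathcal P$. For $\pi\in\Pi(\Theta)$ and $\gamma\ge2$, define $p^n_\pi=\exp\int\log p^n_\theta\,\pi(\mathrm d\theta)$ and:

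$$\varphi_n(\pi,\gamma)=\inf_{X\in\mathcal X_n}\int Y^\gamma\,p^n_\pi\,\mathrm d\mu^n,\qquad r(\pi,\gamma)=-\lim_{n\to\infty}\frac1n\log\varphi_n(\pi,\gamma)$$

The problem defining $\varphi_n$ involves one measure and has no variance term, expectation constraint or credit limit. By (C1), (C2) and (2.2), the functions $Y^\gamma p^n_\theta$ satisfy (G1) and (G2). The limit thus exists by Lemma 3.1, and the choice $X=0$ shows that it lies in $[0,\infty]$.

We consider credit limits $D_H=De^{\beta H}$ with $0<D<\infty$ and $0\le\beta\le\infty$, where $\beta=\infty$ means unlimited credit. Put:

$$r_\beta(\pi)=\inf_{\gamma\ge2}\{r(\pi,\gamma)+(\gamma-2)\beta\}\quad(\beta<\infty),\qquad r_\infty(\pi)=r(\pi,2)$$

and:

$$R_\beta(\mathcal A)=\inf_{\pi\in\Pi(\Theta)}r_\beta(\pi)$$

To compare the models with one another, fix a continuous function $a:\Theta\to\mathbb R$ and define:

$$U_H(D)=\inf_{X\in\mathcal X_H(D)}\sup_\theta e^{Ha(\theta)}\,\mathrm E_\theta(Y^2),\qquad S(\beta)=\inf_\pi\Big\{r_\beta(\pi)-\int a\,\mathrm d\pi\Big\}$$

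**LEMMA 4.1** *For every $H$, $\pi$, $\gamma\ge2$ and $D<\infty$:*

$$U_H(D)\ge C^{-1}(1+D)^{2-\gamma}\exp\Big(H\int a\,\mathrm d\pi-H\,r(\pi,\gamma)\Big)$$

*For $\gamma=2$ the bound is independent of $D$ and also holds for $D=\infty$.*

PROOF Bound the supremum over $\theta$ from below by the $\pi$-average, and apply Jensen's inequality to $e^{Ha(\theta)}p^H_\theta$. This gives:

$$\sup_\theta e^{Ha(\theta)}\mathrm E_\theta(Y^2)\ge e^{H\int a\,\mathrm d\pi}\int Y^2p^H_\pi\,\mathrm d\mu^H$$

Since $Y\le1+D$, we have $Y^2\ge(1+D)^{2-\gamma}Y^\gamma$. Finally, $C\varphi_H(\pi,\gamma)\ge e^{-Hr(\pi,\gamma)}$ by Lemma 3.1. □

To attain this bound, we treat the power $\gamma$ as a further unknown parameter. The credit limit then acts like an additional rival model.

**LEMMA 4.2** *If $0<\beta\le\infty$, then $-H^{-1}\log U_H(D_H)\to S(\beta)$.*

PROOF Lemma 4.1 shows that the limit superior is at most $S(\beta)$. For the converse, fix a real number $S'<S(\beta)$ and put $A=|S'|+\max|a|$. Assume first that $\beta<\infty$.

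The function $S$ is an infimum of affine functions and is bounded below. On $(0,\infty)$ it is therefore either identically infinite or finite, concave and continuous. Choose $0<\beta'<\beta''<\beta$ with $S'<S(\beta')$, and choose $\Gamma>2$ with $(\Gamma-2)(\beta''-\beta')\ge2A$.

Apply Theorem 3.3 with $T=\Theta\times[2,\Gamma]$ and the functions:

$$g((\theta,\gamma),\cdot)=e^{n[a(\theta)-(\gamma-2)\beta']}\,Y^\gamma\,p^n_\theta,\qquad X\in\mathcal X_n$$

Conditions (G1) and (G2) again follow from (C1), (C2) and (2.2). A measure on $T$ with $\Theta$-marginal $\pi$ and mean power $\bar\gamma$ has growth factor:

$$\exp\Big(\int a\,\mathrm d\pi-(\bar\gamma-2)\beta'-r(\pi,\bar\gamma)\Big)\le e^{-S(\beta')}$$

Thus $\lambda<e^{-S'}$. Consequently there are $L\in\mathbb N$, $M<\infty$ and $X\in\mathcal X_L(M)$ such that:

$$C\,\mathrm E_\theta(Y^\gamma)\le e^{L[(\gamma-2)\beta'-a(\theta)-S']}\qquad\forall\theta\in\Theta,\ \gamma\in[2,\Gamma] \tag{4.1}$$

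Paste this strategy to itself over $J=\lfloor H/L\rfloor$ blocks, and hold cash in the remaining periods. Let $Y_j$ be the shortfall after $j$ blocks, with $Y_0=1$. By (2.2) and (C2), $\mathrm E_\theta(Y_j^\gamma)\le(C\,\mathrm E_\theta(Y^\gamma))^j$. Hence (4.1) yields:

$$\mathrm E_\theta(Y_J^2)\le e^{LA}e^{-H(a(\theta)+S')},\qquad \mathrm E_\theta(Y_j^\Gamma)\le e^{H[(\Gamma-2)\beta'+A]}\quad(j\le J)$$

Now modify the strategy by ceasing to trade at the first $j$ with $Y_j>e^{\beta''H}$. During an active block $j+1$, the cash position is at least $1-Y_j-MY_j$. It therefore never falls below $-(1+M)e^{\beta''H}$, and the credit limit $D_H$ is respected for large $H$.

If trading stops at $j$, then $Y_j^2\le e^{-(\Gamma-2)\beta''H}Y_j^\Gamma$. The final shortfall $\hat Y$ thus satisfies:

$$\mathrm E_\theta(\hat Y^2)\le\mathrm E_\theta(Y_J^2)+e^{-(\Gamma-2)\beta''H}\sum_{j=1}^J\mathrm E_\theta(Y_j^\Gamma)\le(e^{LA}+H)\,e^{-H(a(\theta)+S')}$$

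where the last step uses the choice of $\Gamma$. The limit inferior is therefore at least $S'$.

If $\beta=\infty$, the same argument applies with $\Gamma=2$ and without stopping. □

We can now state the main result.

**THEOREM 4.3** *Assume (C1) and (C2), and let $D_H=De^{\beta H}$ with $0<\beta\le\infty$.*

*(i) The optimal worst-case variance $V_H(D_H)$ decays at rate $R_\beta(\mathcal A)$.*

*(ii) Let $a:\Theta\to(0,\infty)$ be continuous. There are gains $X_H$, feasible in $\mathcal P$ with credit limit $D_H$ for all large $H$, such that $\operatorname{Var}_\theta(X_H)\le e^{-Ha(\theta)+o(H)}$ uniformly in $\theta$ if and only if:*

$$\int a\,\mathrm d\pi\le r_\beta(\pi)\qquad\forall\pi\in\Pi(\Theta)$$

PROOF For (i), take $a=0$, so that $S(\beta)=R_\beta(\mathcal A)$ and $U_H\le1$. Lemma 2.1 gives $\min\{V_H(D_H),1\}\ge U_H(D_H)$. By Lemma 4.2 this bounds the rate from above, and it settles the case $R_\beta(\mathcal A)=0$. If $R_\beta(\mathcal A)>0$, then $U_H(D_H/2)\to0$, and Lemma 2.1 gives $V_H(D_H)\le4U_H(D_H/2)$ for large $H$. Lemma 4.2 completes the proof of (i).

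The condition in (ii) states that $S(\beta)\ge0$. If the gains $X_H$ exist, then $U_H(D_H)\le e^{o(H)}$ by Lemma 2.1, and so $S(\beta)\ge0$. Conversely, if $S(\beta)\ge0$, then Lemma 4.2 provides gains in $\mathcal X_H(D_H/2)$ with $\mathrm E_\theta(Y^2)\le e^{-Ha(\theta)+o(H)}$ uniformly in $\theta$. Since $\min a>0$, Lemma 2.1 converts them into the required gains. □

For i.i.d. models the theorem takes the form announced in the introduction. We write $R_\beta(P)$ for the rate associated with the singleton ambiguity set $\{P\}$.

**COROLLARY 4.4** *Let the models be i.i.d. and satisfy (C1), and let $0<\beta\le\infty$.*

*(i) We have $R_\beta(\mathcal A)=\inf_\pi\{R_\beta(P_\pi)-\log z(\pi)\}$.*

*(ii) Suppose that the family of one-period densities contains all its arithmetic mixtures, or all its normalized geometric mixtures. Then $R_\beta(\mathcal A)=\inf_\theta R_\beta(P_\theta)$.*

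*(iii) We have $R_\infty(\mathcal A)>0$ if and only if $R_\infty(P_\theta)>0$ for every $\theta$.*

PROOF The function $p^n_\pi$ is $z(\pi)^n$ times the $n$-period density of $P_\pi$, which proves (i). Taking Dirac measures shows that $R_\beta(\mathcal A)\le\inf_\theta R_\beta(P_\theta)$.

Under either hypothesis of (ii), each $p_\pi$ is dominated almost everywhere by some $p_\theta$, because $p_\pi\le\int p_\theta\,\pi(\mathrm d\theta)$ and $p_\pi\le p_\pi/z(\pi)$. Then $r_\beta(\pi)\ge R_\beta(P_\theta)$, which proves (ii).

In (iii), necessity is clear. For sufficiency, Lemma 3.1 shows that the infimum in (i) is attained at some $\pi$. If $z(\pi)<1$, then the rate is positive. If $z(\pi)=1$, then equality holds in Jensen's inequality almost everywhere. In that case $P_\pi=P_\theta$ for some $\theta$, and the rate is again positive. □

**REMARK 4.5** Part (ii) is a long-horizon analogue, under transaction costs, of the separation principle of Pham *et al* (2022). It covers truncated lognormal models with a common support and log-covariance whose log-means range over a compact convex set. Part (iii) requires no convexity. The rival models may even disagree about the sign of every risk premium.

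## 5 FIXED ENDOWMENT

Theorem 4.3 excludes $\beta=0$, where the target is a fixed fraction of the endowment. We treat this case under a further condition:

(C3) the models are i.i.d., and there are $q>0$ and $\ell>c\max\{1,\max_{\xi\in\Xi}\|\xi\|_\infty\}$ such that $P_\theta(w^\top\zeta_1\le-\ell\|w\|_1)\ge q$ for all $w\in\mathcal W$ and $\theta\in\Theta$.

Thus every position can lose more in one period than it costs to trade. Without short sales, it suffices that all assets fall together by at least the fraction $\ell$ with probability at least $q$. We call period $h+1$ *adverse* if $w_h^\top\zeta_{h+1}\le-\ell\|w_h\|_1$, and we write $W_h=x_h+\mathbf 1^\top w_h$.

The relevant quantity is now the long-run rate for exponential utility:

$$\psi_n(\theta)=\inf_{X\in\mathcal X_n}\mathrm E_\theta(e^{-X}),\qquad I(\theta)=-\lim_{n\to\infty}\frac1n\log\psi_n(\theta)$$

The limit exists by submultiplicativity. In the next two lemmas we assume (C3), fix $\theta$, and abbreviate $\varphi_n(\gamma)=\varphi_n(\delta_\theta,\gamma)$.

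**LEMMA 5.1** *We have $\varphi_{k(L+2)}(\gamma)\ge(q^2\varphi_L(\gamma))^k$ for all $k,L\in\mathbb N$.*

PROOF Consider any strategy over $k(L+2)$ periods and put $Y_h=(1-W_h)^+$. Since $Y_0\ge1$, it suffices to show that:

$$\mathrm E_\theta(Y_{h+L+2}^\gamma\mid\xi_1,\dots,\xi_h)\ge q^2\varphi_L(\gamma)\,Y_h^\gamma \tag{5.1}$$

Fix a history with $Y_h>0$. Period $h+1$ is adverse with probability at least $q$, and we fix such an outcome. The holdings $(x_h,\xi_{h+1}\odot w_h)$ are then worth at most $W_h-c\|\xi_{h+1}\odot w_h\|_1$. They can thus be acquired from the cash amount $W_h$ by an admissible trade.

Acquire them at date $h+1$, copy the strategy up to date $h+L+1$, and liquidate. This shows that:

$$X'=W_{h+L+1}-c\|w_{h+L+1}\|_1-W_h$$

belongs to $\mathcal X_L$ as a function of $\xi_{h+2},\dots,\xi_{h+L+1}$.

With conditional probability at least $q$, period $h+L+2$ is also adverse, and then $W_{h+L+2}\le W_h+X'$. On that event, $Y_{h+L+2}\ge Y_h(1-X'/Y_h)^+$. Since $X'/Y_h\in\mathcal X_L$ and the returns are i.i.d., (5.1) follows. □

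**LEMMA 5.2** *For each $L$, we have $\liminf_{\gamma\to\infty}\varphi_L(\gamma)\ge\psi_L(\theta)$.*

PROOF Call a strategy *tight* if (2.1) always holds with equality. For given risky positions there is exactly one tight strategy, and it has the largest cash positions. It is therefore enough to consider tight strategies.

Take one with gain $X$. Put $\delta=\ell-c>0$ and $Z_h=1-W_h+c\|w_h\|_1$. Liquidation at date $h$ would leave a shortfall of at most $Z_h^+$. If the strategy instead continues from $h<L$, then all remaining periods are adverse with conditional probability at least $q^L$. In that case $1-X\ge Z_h+\delta\|w_h\|_1$.

Let $\tau$ be the first $h<L$ with:

$$q^L\big((Z_h+\delta\|w_h\|_1)^+\big)^\gamma\ge(Z_h^+)^\gamma$$

and let $\tau=L$ if there is none. Let $X'$ be the gain of the tight strategy that holds $w_h$ for $h<\tau$ and no risky assets afterwards. By the choice of $\tau$, its shortfall satisfies $\mathrm E_\theta((Y')^\gamma)\le\mathrm E_\theta(Y^\gamma)$.

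For $h<\tau$ we have $Z_h>0$ and $\|w_h\|_1\le\varepsilon Z_h$, where $\varepsilon=(q^{-L/\gamma}-1)/\delta=O(1/\gamma)$. Let $m=\max_{h<\tau}\|w_h\|_1$, with $m=0$ if $\tau=0$. A tight trade with risky part $\Delta w$ costs at most $c\|\Delta w\|_1$. Hence there is a constant $A_1$, depending only on $L$, $c$ and $\Xi$, such that:

$$|X'|\le A_1m\qquad\text{and}\qquad Z_h\le1+A_1m\quad(h<\tau)$$

It follows that $m\le\varepsilon(1+A_1m)$, and so $m\le2\varepsilon$ for large $\gamma$. Thus $|\gamma X'|\le A_2$, where $A_2$ depends neither on $\gamma$ nor on the strategy.

For $\gamma\ge2A_2$, the inequality $\log(1-x)\ge-x-x^2$ on $[-1/2,1/2]$ gives $(Y')^\gamma\ge e^{-A_2^2/\gamma}e^{-\gamma X'}$. Since $\gamma X'\in\mathcal X_L$, we conclude that $\varphi_L(\gamma)\ge e^{-A_2^2/\gamma}\psi_L(\theta)$ for all large $\gamma$. □

**THEOREM 5.3** *Assume (C1) and (C3), and let $0<D<\infty$. Then $V_H(D)$ decays at rate:*

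$$R_0(\mathcal A)=\inf_{\theta\in\Theta}I(\theta)$$

PROOF By Lemmas 2.1 and 4.1, the limit superior of $-H^{-1}\log\min\{V_H(D),1\}$ is at most $R_0(\mathcal A)$. Lemmas 5.1 and 5.2 imply that:

$$r_0(\delta_\theta)\le-\frac{\log(q^2\psi_L(\theta))}{L+2}\qquad\text{for all }L$$

Letting $L\to\infty$ gives $R_0(\mathcal A)\le\inf_\theta I(\theta)$. It remains to attain any rate $I'$ with $0<I'<\inf_\theta I(\theta)$.

For each $\theta$ there are $L$, $M<\infty$ and $X\in\mathcal X_L(M)$ with $\mathrm E_\theta(e^{-X})<e^{-LI'}$. Since $X$ is bounded, a sufficiently large $t>M$ satisfies:

$$\mathrm E_\theta\big((1+X/t)^{-t}\big)<e^{-LI'} \tag{5.2}$$

By (C1), inequality (5.2) persists on a neighborhood of $\theta$. Cover $\Theta$ by $K$ such neighborhoods, and open one account with initial balance $d=D/(2K)$ for each.

In successive blocks of its own length $L$, an account runs its strategy $X$ scaled by its current balance divided by $t$. Its balance is multiplied by $1+X/t$ in each block, and its cash stays nonnegative. The total gain of the accounts therefore lies in $\mathcal X_H(D/2)$.

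The total shortfall is at most $1+D/2$, and it vanishes if some account ends with a balance of at least $1+D/2$. Given $\theta$, consider an account whose neighborhood contains $\theta$. By (5.2) and Markov's inequality, it ends below that level with probability at most:

$$\big((1+D/2)/d\big)^t\,e^{-\lfloor H/L\rfloor LI'}$$

Hence $\sup_\theta\mathrm E_\theta(Y^2)=O(e^{-HI'})$, and Lemma 2.1 completes the proof. □

**REMARK 5.4** Dividing wealth among strategies is the device of Cover (1991). The link between negative powers of wealth and shortfall probabilities is familiar from Hata *et al* (2010). Division succeeds here because an account that trusts the wrong model loses at most its stake. With exponentially growing credit, such losses affect the decay rate, and the geometric mixtures become relevant.

## 6 FRICTIONLESS MARKETS

We finally consider the market behind (1.1). The models are i.i.d. and satisfy (C1), and the covariance matrix of $\zeta_1$ is nonsingular. The gains are:

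$$X=\sum_{h=0}^{H-1}w_h^\top\zeta_{h+1}$$

with arbitrary bounded non-anticipative positions. Let $V_H^\circ$ be the value of $\mathcal P$ over these gains.

Write $m_\pi$ and $\Sigma_\pi$ for the mean and covariance matrix of $\zeta_1$ under $P_\pi$. Both are continuous in $\pi$, and $\Sigma_\pi$ is nonsingular because all the laws involved are equivalent. Define:

$$s_\pi^2=m_\pi^\top\Sigma_\pi^{-1}m_\pi,\qquad u_\pi=\frac{\Sigma_\pi^{-1}m_\pi}{1+s_\pi^2},\qquad r^\circ(\pi)=\log(1+s_\pi^2)-\log z(\pi)$$

The minimum of $\mathrm E_\pi((y-w^\top\zeta_1)^2)$ over $w$ is $y^2/(1+s^2_\pi)$, and it is attained at $w=yu_\pi$. Backward induction then gives the classical identity:

$$\min_X\mathrm E_\pi\big((y-X)^2\big)=y^2(1+s^2_\pi)^{-H} \tag{6.1}$$

Money cannot be discarded in this market, so the second part of Lemma 2.1 is unavailable. Moreover, each model centers the variance at its own mean. The next lemma shows that this freedom saves at most a factor of order $H$ in the lower bound.

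**LEMMA 6.1** *For every $H$ and $\pi$:*

$$V_H^\circ\ge\frac{e^{-Hr^\circ(\pi)}}{1+H/z(\pi)}$$

PROOF Let $X$ be feasible, and put $V=\sup_\theta\operatorname{Var}_\theta(X)$ and $z=z(\pi)$. By Jensen's inequality, every function $f\ge0$ of $n$ independent returns satisfies:

$$z^n\,\mathrm E_\pi(f)\le\sup_\theta\mathrm E_\theta(f) \tag{6.2}$$

Let $X^{(h)}$ be obtained from $X$ by replacing $\xi_h$ with an independent copy. The Efron–Stein inequality, in the form due to Steele (1986), states that:

$$\operatorname{Var}_\pi(X)\le\frac12\sum_{h=1}^H\mathrm E_\pi\big((X-X^{(h)})^2\big)$$

Each summand involves only $H+1$ returns. Also, $\frac12\mathrm E_\theta((X-X^{(h)})^2)$ is an expected conditional variance of $X$, so it is at most $V$. Thus (6.2) gives $\operatorname{Var}_\pi(X)\le Hz^{-H-1}V$.

As in the first part of Lemma 2.1, $\mathrm E_\theta(Y^2)\le V$. Applying (6.2) once more yields:

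$$\big((1-\mathrm E_\pi(X))^+\big)^2\le\mathrm E_\pi(Y^2)\le z^{-H}V$$

Put $y=\max\{1,\mathrm E_\pi(X)\}$. Adding the two estimates and using (6.1), we find:

$$(1+s^2_\pi)^{-H}\le\mathrm E_\pi\big((y-X)^2\big)\le(1+H/z)\,z^{-H}V$$

which is the claim. □

For finitely many models with densities $p_1,\dots,p_K$, the construction of Section 3 becomes a simple trading rule. Fix $\eta>0$ and set $Z_0=1$. At date $h$, use the weights and positions:

$$\pi^h_k\propto\prod_{i=1}^hp_k(\xi_i)^\eta,\qquad w_h=Z_h\,u_{\pi^h},\qquad Z_{h+1}=Z_h-w_h^\top\zeta_{h+1} \tag{6.3}$$

The investor tempers the likelihoods, pools the models geometrically, and holds the Markowitz portfolio of the pooled model. Each date requires the first two moments of that model and the solution of one linear system. No scenario tree is needed.

**THEOREM 6.2** *In the market of this section, $V_H^\circ$ decays at rate:*

$$R^\circ=\min_{\pi\in\Pi(\Theta)}\big\{\log(1+s_\pi^2)-\log z(\pi)\big\}$$

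*Suppose in addition that there are $K\ge2$ models with $|\log(p_j/p_k)|\le B$ for all $j,k$, where $B>0$. Put:*

$$\eta=\sqrt{\frac{8\log K}{HB^2}},\qquad\varepsilon_H=\exp\Big(-HR^\circ+B\sqrt{\tfrac12H\log K}\Big)$$

*Whenever $\varepsilon_H<1$, we have:*

$$\frac{e^{-HR^\circ}}{1+He^B}\le V_H^\circ\le\frac{\varepsilon_H}{(1-\sqrt{\varepsilon_H})^2}$$

*The strategy (6.3), scaled by $1/(1-\sqrt{\varepsilon_H})$, is feasible and achieves the upper bound.*

PROOF The minimum exists by continuity, and Lemma 6.1 shows that the rate is at most $R^\circ$.

The functions $(1-X)^2p_\theta^n$ satisfy (G1). They satisfy (G2) with $C=1$, since $X+(1-X)X^j$ is again a gain. By (6.1), $v_n(\pi)=e^{-nr^\circ(\pi)}$. Theorem 3.3 therefore provides gains with $\sup_\theta\mathrm E_\theta((1-X)^2)\le e^{-HR^\circ+o(H)}$. If $R^\circ>0$, then $2X$ is feasible for large $H$, and its worst-case variance is at most four times this bound. If $R^\circ=0$, there is nothing more to show. This proves the first claim.

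The finite-horizon lower bound follows from Lemma 6.1, because $p_\pi\ge e^{-B}p_1$ implies $z(\pi)\ge e^{-B}$. For the upper bound, put:

$$\Phi_h=\Big(\sum_{k=1}^K\prod_{i\le h}p_k(\xi_i)^\eta\Big)^{1/\eta}$$

By (3.1), $\Phi_{h+1}\le e^{\eta B^2/8}\,\Phi_h\,p_{\pi^h}(\xi_{h+1})$. The choice of $u_{\pi^h}$ then gives:

$$\int Z_{h+1}^2\Phi_{h+1}\,\mu(\mathrm d\xi_{h+1})\le e^{\eta B^2/8-r^\circ(\pi^h)}Z_h^2\Phi_h\le e^{\eta B^2/8-R^\circ}Z_h^2\Phi_h$$

Since $\Phi_H$ dominates each likelihood, we obtain for every $k$:

$$\mathrm E_k(Z_H^2)\le K^{1/\eta}e^{H\eta B^2/8-HR^\circ}=\varepsilon_H$$

The gain $1-Z_H$ thus has mean at least $1-\sqrt{\varepsilon_H}$ and variance at most $\varepsilon_H$ under each model. Scaling completes the proof. □

The ratio of the two bounds has no explicit dependence on the number of assets. The number of models enters only through $\log K$.

**EXAMPLE 6.3** Let $0<t<1/2$. Consider three scenarios and two risky assets whose excess returns span the vectors with zero mean under $Q=(t,t,1-2t)$. The rival models are:

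$$p_1=(t^2,\;2t-t^2,\;1-2t),\qquad p_2=(2t-t^2,\;t^2,\;1-2t)$$

Their average is $Q$. The one-period robust problem is therefore infeasible. So is the $H$-period problem if nature may select a model anew in each period, as in a rectangular relaxation.

Now let the model be fixed. The vectors $1-w^\top\zeta$ are exactly those with $Q$-mean one, so the Cauchy–Schwarz inequality gives $e^{r^\circ(\pi)}=\sum_iQ_i^2/p_\pi(i)$. The product $p_\pi(1)p_\pi(2)=t^3(2-t)$ does not depend on $\pi$, and hence equal weights are least favorable. We find:

$$R^\circ=\log\Big(1-2t+2\sqrt{\tfrac{t}{2-t}}\Big)>0,\qquad r^\circ(\delta_1)=r^\circ(\delta_2)=\log\Big(2-2t+\tfrac{t}{2-t}\Big)$$

For $t=0.01$, the robust rate is about $0.115$, whereas an informed investor attains about $0.686$ under either model. As $t\downarrow0$, the ratio of the two rates tends to zero. Neither the rectangular relaxation nor the worst individual model approximates the true rate within a constant factor.

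### Concluding remarks

Under the conditions above, the long-horizon effect of a fixed unknown model is described exactly by geometric mixtures. A non-rectangular min–max problem thereby reduces to a family of single-measure problems, and tempered likelihoods tell the investor which of them to follow.

The results have limits. Apart from the finite-horizon estimates in Lemma 4.1 and Section 6, they identify only exponential rates. Under transaction costs the single-measure problems are not solved in closed form, and we make no claim that minimizing over mixtures is computationally easy. Risky benchmarks and targets that grow relative to the endowment are not treated.

## REFERENCES

Bäuerle, N., and Grether, S. (2017). Extremal behavior of long-term investors with power utility. *International Journal of Theoretical and Applied Finance* **20**(5), 1750029.

Bäuerle, N., and MacKay, A. (2026). Mean-variance optimization in ambiguous financial markets with learning. arXiv:2606.11318.

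Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics* **6**(1), 1–8.

Cesa-Bianchi, N., and Lugosi, G. (2006). *Prediction, Learning, and Games*. Cambridge University Press.

Chernoff, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics* **23**(4), 493–507.

Cover, T. M. (1991). Universal portfolios. *Mathematical Finance* **1**(1), 1–29.

De Franco, C., Nicolle, J., and Pham, H. (2019). Bayesian learning for the Markowitz portfolio selection problem. *International Journal of Theoretical and Applied Finance* **22**(7), 1950037.

Deng, Y., Gao, J., and Wang, W. (2026). On reference-regulated multiperiod mean-variance portfolio optimization in high dimensions. arXiv:2606.13697.

Gülpınar, N., and Rustem, B. (2007). Worst-case robust decisions for multi-period mean-variance portfolio optimization. *European Journal of Operational Research* **183**(3), 981–1000.

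Hata, H., Nagai, H., and Sheu, S.-J. (2010). Asymptotics of the probability minimizing a "down-side" risk. *Annals of Applied Probability* **20**(1), 52–89.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* **58**(301), 13–30.

Howard, R. A., and Matheson, J. E. (1972). Risk-sensitive Markov decision processes. *Management Science* **18**(7), 356–369.

Iyengar, G. N. (2005). Robust dynamic programming. *Mathematics of Operations Research* **30**(2), 257–280.

Knispel, T. (2012). Asymptotics of robust utility maximization. *Annals of Applied Probability* **22**(1), 172–212.

Kuhn, D., Parpas, P., Rustem, B., and Fonseca, R. (2009). Dynamic mean-variance portfolio analysis under model risk. *Journal of Computational Finance* **12**(4), 91–115.

Li, D., and Ng, W.-L. (2000). Optimal dynamic portfolio selection: multiperiod mean-variance formulation. *Mathematical Finance* **10**(3), 387–406.

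Markowitz, H. M. (1952). Portfolio selection. *Journal of Finance* **7**(1), 77–91.

Pham, H., Wei, X., and Zhou, C. (2022). Portfolio diversification and model uncertainty: a robust dynamic mean-variance approach. *Mathematical Finance* **32**(1), 349–404.

Rantzer, A. (2021). Minimax adaptive control for a finite set of linear systems. *Proceedings of the 3rd Conference on Learning for Dynamics and Control*. arXiv:2011.10814.

Steele, J. M. (1986). An Efron–Stein inequality for nonsymmetric statistics. *Annals of Statistics* **14**(2), 753–758.

Torgersen, E. (1991). *Comparison of Statistical Experiments*. Cambridge University Press.

Wiesemann, W., Kuhn, D., and Rustem, B. (2013). Robust Markov decision processes. *Mathematics of Operations Research* **38**(1), 153–183.
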